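# Minimal-Time Planning in Markov Decision Processes: The Held–Karp Gap Is Θ(log² k)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly an agent in a Markov decision process (MDP) can visit $k$ target states and return to its base. This is the asymmetric traveling salesman problem with stochastic transitions, and the Held–Karp linear program extends to it. The ratio between the optimal expected time and the value of this program is $O(1)$ for deterministic transitions and $O(\log k)$ for Markov chains. We prove that for general MDPs the worst ratio is $\Theta(\log^2 k)$. The upper bound is algorithmic. In polynomial time, we construct a randomized strategy with one counter per target whose expected time is within $O(\log^2 k)$ of the optimum. The lower bound holds on trees with at most two actions per state. We apply the algorithm to $m$ agents in a consumption MDP whose targets and initial states are reload states. We obtain a target allocation that respects a given capacity and approximates the largest expected tour time within $O(m\log^2 k)$, in time polynomial in the model size and the numerical value of the capacity.

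## I. Introduction

Agents that monitor a stochastic environment must visit their targets repeatedly without running out of energy. Cubuktepe, Blahoudek, and Topcu [1] showed how to allocate targets to such agents with minimal resource capacity in polynomial time. Their plans do not account for the time between visits. They proposed, as future work, approximating the minimal time subject to the capacity requirement.

The method of [1] summarizes the environment by a graph of pairwise costs between targets. For expected time, this summary can be wrong by a factor of order $k/\log k$ with $k$ targets (Example 1). An agent heading for one target meets others by chance, and pairwise costs do not record this.

A better summary is the expected number of times each action is played. It leads to a linear program that extends the Held–Karp relaxation [3] of the asymmetric traveling salesman problem (ATSP). We determine how far the optimum can be from the value of this program.

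| Model | Worst ratio of optimum to relaxation |
|---|---|
| Choice only (directed graphs) | $\Theta(1)$, by [4] |
| Chance only (Markov chains) | $\Theta(\log k)$, by [5] and Remark 2 |
| Choice and chance (MDPs) | $\Theta(\log^2 k)$, this paper |

*Our contribution.* We round any feasible solution of the relaxation to a strategy that visits all targets and returns to its base. The expected use of *every action* grows by a factor of at most $O(\log^2 k)$. This gives a polynomial-time $O(\log^2 k)$-approximation against all history-dependent strategies. The factor does not depend on the number of states, the transition probabilities, or a time horizon. We then show that no rounding of this relaxation does asymptotically better.

The main tool is a controller that keeps one counter per target. Neglecting a target forces some counters to grow. However, the controller preserves a product of geometric distributions on the counters, so large counters are unlikely.

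*Related work.* Qualitative planning in consumption MDPs was introduced in [2]. Nawaz and Ornik [6] study the expected time to visit several targets in an MDP and give heuristics that are optimal on special classes. Optimal covering by controlled random walks is NP-hard [7] and, on directed graphs, PSPACE-complete [8]. The authors of [7] point out that Matthews' bound [5] does not apply to controlled walks.

The closest general guarantee is due to Rohwedder and Zenklusen [9]. For monotone submodular rewards over a horizon $H$, they obtain ratio $O(\log H)$ in quasi-polynomial time, and ratio $O(H^\varepsilon)$ in time polynomial in the model and $H$. The number of visited targets is such a reward. Visiting all targets by repetition costs another logarithm, and the required horizon can be exponential in the model size. The subsequent works [10], [11] concern deterministic graphs.

We borrow several ideas. Our hierarchy follows the repeated cycle covers of [12] and the elimination of diagonally dominant sets in [13]. Lemma 1 is a stochastic analogue of path packing in Eulerian digraphs [14]. The controller is inspired by event-chain Monte Carlo [15] and product-form queueing networks [16]. Its guarantee resembles the "edges times diameter" bound for rotor walks [17]. The lower bound uses a controlled version of the tree walks studied by Aldous [18].

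*Organization and outline of the techniques.* Sections II and III give the definitions and the problems. Section IV introduces the relaxation, states the main theorems, and derives the multi-agent result. Section V presents the rounding algorithm. Section VI gives the matching example.

## II. Preliminaries

### A. Markov Decision Processes and Tours

**Definition 1 (MDP).** An MDP has a finite set $S$ of *states* and a finite set $E$ of state-action pairs, called *moves*. A move $e$ is available in one state $s_e$, takes one step, and leads to $s$ with rational probability $\Delta(e,s)$.

Strategies may use the whole history and may randomize.

**Definition 2 (Tour).** Let $r\in S$ be a *base* and let $T\subseteq S\setminus\{r\}$ be a set of $k\ge1$ *targets*. A *tour* is a strategy with a stopping rule that starts in $r$, almost surely visits all of $T$ and stops in $r$, and takes finite expected time. Its *usage* is the vector in $\mathbb R^E$ of the expected numbers of times the moves are played. We write $\mathit{Opt}(r,T)$ for the infimum of the expected times of tours.

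Repeating a tour visits every target infinitely often almost surely.

**Example 1.** Let the only move in $r$ lead to a uniformly random target, and let each target lead back to $r$. The expected travel time between distinct targets is $2k$, so every Hamiltonian cycle in the graph of pairwise times has length $\Theta(k^2)$. By coupon collecting, $\mathit{Opt}(r,T)=\Theta(k\log k)$.

### B. Flows

For $f\in\mathbb R^E$, the net inflow into $s$ is
$$\partial f(s)=\sum_{e}f(e)\Delta(e,s)-\sum_{e:\,s_e=s}f(e).$$
A vector $f\ge0$ is a *circulation* if $\partial f=0$. It is a *flow from $u$ to a distribution $\nu$* if $\partial f=\nu-\mathbf 1_u$. We identify a state with the distribution concentrated on it.

For $h\colon S\to\mathbb R$, let $\bar h(e)=\sum_s\Delta(e,s)h(s)$. Then
$$\sum_e f(e)\bigl(\bar h(e)-h(s_e)\bigr)=\sum_s h(s)\,\partial f(s).\tag{1}$$

### C. Consumption Markov Decision Processes

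A *consumption MDP* [1], [2] also specifies a consumption $\gamma(e)\in\mathbb N$ for each move and a set $R\subseteq S$ of *reload states*. The resource level is reset to the capacity $\mathit{cap}$ in a reload state and drops by $\gamma(e)$ when $e$ is played. A strategy is *safe* if the level never becomes negative.

The *unfolding* is the MDP with states $R\cup\bigl((S\setminus R)\times\{0,\dots,\mathit{cap}\}\bigr)$ that tracks the level and offers only the moves that the level can pay for. Each reload state remains a single state, with level $\mathit{cap}$. If the base and the targets are reload states, the safe tours are exactly the tours of the unfolding.

## III. Problem Statement

We consider one problem for a single agent and one for a team.

**Problem 1 (Minimal-time tour).** Given an MDP, a base $r$, and targets $T$, find a tour with minimal expected time.

**Problem 2 (Minimal-time multi-agent routing).** Given a consumption MDP, a capacity, $k$ targets $T\subseteq R$, and $m$ initial states $S_I\subseteq R\setminus T$, partition $T$ into possibly empty sets $(T_i)_{i\in S_I}$. Find a safe tour of each nonempty $T_i$ with base $i$, minimizing the largest expected time of these tours.

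**Remark 1.** Problem 2 is the timed version of the routing problem of [1], which also assumes that targets are reload states. We assume the same of the initial states. We consider instances that have a solution, and we take $k\ge2$ in asymptotic bounds.

## IV. Approach

We relax Problem 1 to a linear program and reduce Problem 2 to Problem 1.

### A. Solution of the Minimal-Time Tour Problem

Call $x\in\mathbb R^E$ *feasible* if it is a circulation and, for every $t\in T$, there is a flow $x_t\le x$ from $t$ to $r$. The *Held–Karp value* is
$$\mathit{HK}(r,T)=\min\Bigl\{\sum_e x(e)\ :\ x\text{ is feasible}\Bigr\}.$$
This is a linear program of polynomial size. For deterministic moves, it is the flow form of the Held–Karp relaxation of ATSP.

The usage of a tour is feasible: let $x_t$ count the moves played after the first visit to $t$. Hence $\mathit{HK}(r,T)\le\mathit{Opt}(r,T)$.

**Theorem 1.** *Let $d=\lceil 8\ln k\rceil+1$. For every feasible $x$, there is a tour with usage at most $1024\,d^2x$. For rational $x$, a controller for this tour can be constructed in polynomial time. Its expected computation is polynomial in the input size times the expected length of the tour. In particular,*
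$$\mathit{Opt}(r,T)\le 1024\,d^2\,\mathit{HK}(r,T),$$
*and Problem 1 has a polynomial-time $O(\log^2k)$-approximation.*

**Theorem 2.** *For every $\ell\ge1$, there is an MDP with $k=4^\ell$ targets, $O(k)$ states, and at most two moves per state, such that*
$$\mathit{Opt}(r,T)\ge\frac{\ell^2}{162}\,\mathit{HK}(r,T).$$

We prove these theorems in Sections V and VI.

**Remark 2.** Since $x-x_t$ is a flow from $r$ to $t$, the Held–Karp value bounds the optimal round-trip time to each target. In an irreducible Markov chain, Matthews' bound [5] therefore gives ratio $O(\log k)$. Example 1 attains this order, since there $\mathit{HK}(r,T)\le2k$.

### B. Solution of Minimal-Time Multi-Agent Routing

For reload states $u,v$, let $\kappa(u,v)$ be the sum of the minimal expected times from $u$ to $v$ and from $v$ to $u$ in the unfolding. This function is symmetric, satisfies the triangle inequality, and is computable by linear programming [19].

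The relation $\kappa<\infty$ splits $T$ into $q$ classes. These are the strongly connected components used in [1] at the given capacity. No agent can serve two classes, so $m\ge q$.

**Theorem 3.** *Problem 2 can be approximated within $O\bigl((m-q+1)\log^2k\bigr)$ in time polynomial in the size of the consumption MDP and the numerical value of $\mathit{cap}$.*

*Proof.* Allocate each target $t$ to an initial state $i$ minimizing $\kappa(i,t)$. For each nonempty $T_i$, solve the relaxation in the unfolding and apply Theorem 1. The resulting tours are safe, and the running time is as claimed.

**The allocation is near-optimal.** Let $(T_j^*)$ be any allocation with tours of expected time at most $\tau$. Fix $i$ with $T_i\ne\emptyset$, and let $J=\{j: T_j^*\cap T_i\ne\emptyset\}$. For $j\in J$ and $t\in T_j^*\cap T_i$, we have $\kappa(i,t)\le\kappa(j,t)\le\tau$. Thus $\kappa(i,j)\le2\tau$.

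All sets $T_j^*$ with $j\in J$ therefore lie in one class. The other classes need at least $q-1$ other agents, so $|J|\le m-q+1$. For each $j\in J$, agent $i$ can travel to $j$, perform the tour of $j$, and return. Hence $\mathit{Opt}(i,T_i)\le3(m-q+1)\tau$, and Theorem 1 gives the claim. ∎

In particular, the ratio is $O(\log^2k)$ when the team has no more agents than the capacity requires.

### C. Variants of the Problems

*Several budgets.* Suppose that a tour must meet upper bounds on several expected nonnegative costs, such as time, total consumption, and visits to each charger. We add these constraints to the relaxation. Theorem 1 bounds the usage of every move, so one tour meets all the budgets within a factor $O(\log^2k)$.

*Biased random walks.* Consider a connected graph with $n$ vertices and $M$ edges. In the $\varepsilon$-biased walk of [8], the move $(v,w)$ goes to the neighbor $w$ with probability $\varepsilon$, and otherwise to a uniformly random neighbor of $v$. The all-ones vector $\mathbf 1$ is a circulation. The signed vector
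$$\frac1\varepsilon\mathbf 1_{(v,w)}-\frac{1-\varepsilon}{\varepsilon\deg v}\sum_{w'}\mathbf 1_{(v,w')}$$
has net inflow $\mathbf 1_w-\mathbf 1_v$. Summing these vectors along a simple path and adding $\mathbf 1/\varepsilon$ shows that $2\cdot\mathbf 1/\varepsilon$ is feasible. Thus a history-dependent controller can cover the graph in expected time $O(\varepsilon^{-1}M\log^2n)$.

## V. Rounding the Relaxation

Fix a feasible $x$. We first give each target a flow that leads toward the base through a shallow hierarchy. We then use counters to decide when to follow these flows.

### A. Computing Escape Flows

Each $x_t$ fits within $x$, but their sum may be $k$ times too large. The first lemma shows that the flows can be made to fit together if each may end at other targets.

**Lemma 1.** *Let $\emptyset\ne U\subseteq T$ and $N=U\cup\{r\}$. For each $u\in U$, there is a flow $f_u$ from $u$ to a distribution $\nu_u$ on $N\setminus\{u\}$, such that $\sum_{u\in U}f_u\le2x$.*

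*Proof.* **Restricting the MDP.** Draw an arc from $s_e$ to $s$ whenever $x(e)\Delta(e,s)>0$. Since $x$ is a circulation, every weak component of this graph is strongly connected. Summing $\partial x_t=\mathbf 1_r-\mathbf 1_t$ over the component of $r$ shows that it contains $t$. We restrict the MDP to this component and its moves with $x(e)>0$. This preserves feasibility. Every state now has a flow to $r$, namely the usage of uniformly random play until $r$ is reached.

**The dual statement.** The possible sums $\sum_uf_u$ form a nonempty polyhedron. Suppose that it is disjoint from $\{z:z\le2x\}$. Separation then gives costs $c\ge0$ with
$$\sum_{u\in U}\delta_u>2\,c\cdot x,\tag{2}$$
where $\delta_u$ is the least cost of a flow from $u$ to a distribution on $N\setminus\{u\}$.

Let $D(s)$ and $D_u(s)$ be the least costs of flows from $s$ to distributions on $N$ and on $N\setminus\{u\}$, respectively. Concatenating flows gives $D(s_e)\le c(e)+\bar D(e)$, and likewise for $D_u$. Put
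$$c'(e)=c(e)+\bar D(e)-D(s_e),\qquad g_u=D_u-D.$$
Then $c'\ge0$, and $c'\cdot x=c\cdot x$ by (1). Moreover,
$$g_u(s_e)\le c'(e)+\bar g_u(e),\qquad g_u(u)=\delta_u,\qquad g_u(r)=0.\tag{3}$$

**The targets have disjoint regions.** Let $\nu^s$ be the final distribution of a flow attaining $D(s)$. We can forward the mass that ends in $u$ at cost $\nu^s(u)\delta_u$. Hence $g_u(s)\le\nu^s(u)\delta_u$. Define $Z_u=\{s:g_u(s)>\delta_u/2\}$. Membership $s\in Z_u$ implies $\nu^s(u)>1/2$, so the sets $Z_u$ are disjoint.

**Each region pays for its target.** Let $h_u=\max(g_u-\delta_u/2,0)$. If $s_e\in Z_u$, then (3) gives $h_u(s_e)-\bar h_u(e)\le c'(e)$. Otherwise, $h_u(s_e)-\bar h_u(e)\le0$. Applying (1) to $x_u\le x$ yields
$$\frac{\delta_u}2=\sum_ex_u(e)\bigl(h_u(s_e)-\bar h_u(e)\bigr)\le\sum_{e:\,s_e\in Z_u}x(e)c'(e).$$
Summing over $u$ contradicts (2). ∎

The flows in Lemma 1 solve a linear system of polynomial size. Algorithm 1 applies the lemma repeatedly.

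> **Algorithm 1: Hierarchy of escape flows**
>
> Set $U\leftarrow T$. For $j=1,2,\dots$, while $U\neq\emptyset$:
>
> 1. Compute $(f_u,\nu_u)_{u\in U}$ as in Lemma 1.
> 2. Color the targets of $U$ one at a time with four colors. Give $u$ a color minimizing the sum of $\nu_u(v)+\nu_v(u)$ over the earlier targets $v$ of that color.
> 3. Call $u$ *good* if $\nu_u$ gives mass at most $1/2$ to the color class of $u$. Let $F_j$ be a largest set of good targets of one color.
> 4. For $u\in F_j$, keep $f_u$ as the *escape flow* of $u$ and set $P(u,\cdot)\leftarrow\nu_u$.
> 5. Set $U\leftarrow U\setminus F_j$.

We view $P$ as a Markov chain on $T\cup\{r\}$ that ends at $r$. Accordingly, we put $P(r,\cdot)=0$.

**Lemma 2.** *Algorithm 1 makes at most $d$ iterations, and $\sum_{u\in T}f_u\le2dx$. From any target, the chain $P$ makes at most two visits to each $F_j$ in expectation.*

*Proof.* The greedy coloring leaves at most a quarter of the total weight inside color classes, which is at most $|U|/4$. At least half of the targets are therefore good, and $|F_j|\ge|U|/8$. Since $(7/8)^dk<1$, there are at most $d$ iterations. The flows kept in each iteration sum to at most $2x$.

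From $F_j$, the chain stays in $F_j$ with probability at most $1/2$. Otherwise, it moves to a later set or to $r$, and it never returns. ∎

### B. The Counter Controller

Set
$$\theta=256\,d,\qquad K=8192\,k,\qquad\beta=1-1/K,\qquad y=2dx-\sum_{u\in T}f_u.$$
Then $y\ge0$ and
$$\partial y(s)=\mathbf 1[s\in T]-\sum_{u\in T}P(u,s).\tag{4}$$

A *configuration* consists of the current state $s$, a *mode* in $\{\mathrm{free}\}\cup T$, and counters $\xi\in\{0,1,\dots\}^T$. Let
$$\psi(\xi)=\prod_{u\in T}\frac{\beta^{\xi_u}}K$$
be the distribution of independent geometric counters.

> **Algorithm 2: One sweep**
>
> Start in state $r$ and mode free, with $\xi$ drawn from $\psi$. Repeatedly choose one of the events available in the current configuration, with probability proportional to its rate, and execute it.

| Event | Mode | Effect in state $s$ | Rate |
|---|---|---|---|
| Move | free | play $e$, where $s_e=s$ | $y(e)$ |
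| Raise$(u)$, $u\in T$ | free | increase $\xi_u$ by one | $(K-1)P(u,s)$ |
| Serve$(s)$, if $s\in T$ | free | if $\xi_s>0$, decrease it by one; otherwise enter mode $s$ | $K$ |
| Stop, if $s=r$ | free | end the sweep | $1/\theta$ |
| Escape | $u$ | play $e$, where $s_e=s$ | $f_u(e)$ |
| Release | $u$ | enter mode free | $P(u,s)$ |

Only Move and Escape take a step in the MDP. The other events are internal computations. Intuitively, $\xi_u$ is a debt to $u$. It grows while the agent is at the endpoints of the escape flow of $u$, and it can be paid only at $u$.

**Lemma 3.** *A sweep stops in $r$ almost surely and has usage at most $2d\theta x$. Its final counters have distribution $\psi$. For each $u$, the expected numbers of Raise$(u)$ and Serve$(u)$ events are each at most $K\theta$.*

*Proof.* Define a measure on configurations by
$$\mu(s,\mathrm{free},\xi)=\theta\psi(\xi),\qquad\mu(s,u,\xi)=\theta K\psi(\xi)\,\mathbf 1[\xi_u=0].$$
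Let $\iota$ be the initial distribution. Let $\lambda(z',z)$ be the rate from $z'$ to $z$, and let $\lambda(z)$ be the total rate of the events in $z$, including Stop. We claim that
$$\iota(z)+\sum_{z'}\mu(z')\lambda(z',z)=\mu(z)\lambda(z).\tag{5}$$

**Balance in mode free.** Let $z=(s,\mathrm{free},\xi)$ and divide (5) by $\theta\psi(\xi)$. Consider the left side.

- If $\xi_u>0$, then Raise$(u)$ contributes $\beta^{-1}(K-1)P(u,s)=KP(u,s)$.
- If $\xi_u=0$, then Release from mode $u$ contributes the same amount $KP(u,s)$.
- If $s\in T$, then Serve$(s)$ contributes $\beta K=K-1$.

The left side is therefore
$$\frac{\mathbf 1[s=r]}\theta+\sum_ey(e)\Delta(e,s)+K\sum_uP(u,s)+(K-1)\mathbf 1[s\in T].$$
The right side is
$$\frac{\mathbf 1[s=r]}\theta+\sum_{e:\,s_e=s}y(e)+(K-1)\sum_uP(u,s)+K\,\mathbf 1[s\in T].$$
They agree by (4).

**Balance in mode $u$.** If $\xi_u>0$, both sides vanish. Otherwise, after division by $\theta K\psi(\xi)$, equation (5) reads
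$$\mathbf 1[s=u]+\sum_ef_u(e)\Delta(e,s)=\sum_{e:\,s_e=s}f_u(e)+P(u,s).$$
This is the flow equation of $f_u$.

**Consequences of balance.** By (5) and induction on $j$, the expected number of occurrences of $z$ among the first $j$ configurations is at most $\mu(z)\lambda(z)$. In particular, configurations of total rate zero are almost surely never reached. The rates are bounded and $\mu$ is finite, so the expected number of events is finite. Hence the sweep ends with Stop almost surely.

An event of rate $\rho$ in configuration $z$ occurs at most $\rho\mu(z)$ times in expectation. For each fixed state and mode, $\mu$ sums to $\theta$ over the counters. The usage is thus at most $\theta y+\theta\sum_uf_u=2d\theta x$, and the bounds for Raise and Serve follow in the same way.

Finally, the probability of stopping with counters $\xi$ is at most $\psi(\xi)$. Both quantities sum to one over $\xi$, so they are equal. ∎

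**Lemma 4.** *A sweep visits all targets with probability at least $1/2$.*

*Proof.* For the analysis, run the events as a continuous-time Markov chain with the stated rates. This virtual time does not change the distribution of the sequence of events. Let $L(s)$ be the virtual time spent in state $s$ and mode free. It suffices to show that $L(t)>0$ for all $t\in T$.

**Neglect forces large counters.** For $t\in T$, put $G(t,s)=\sum_{j\ge0}\beta^jP^j(t,s)$. Then
$$G(t,s)=\mathbf 1[s=t]+\beta\sum_{u\in T}G(t,u)P(u,s).\tag{6}$$
Lemma 2 gives
$$G(t,u)\le2\ \ (u\in T),\qquad\sum_{u\in T}G(t,u)\le2d.\tag{7}$$
If $J$ is the number of steps that $P$ takes from $t$ to $r$, then
$$G(t,r)=\mathbb E\beta^J\ge1-2d/K\ge1/2.$$

Let $I_u$ and $O_u$ count the Raise$(u)$ and Serve$(u)$ events. Let $\xi$ now denote the final counters, and define
$$W_t=\frac1K\sum_{u\in T}G(t,u)\,\xi_u,$$
$$X_t=\frac1K\sum_{u\in T}G(t,u)\Bigl[\Bigl(I_u-(K-1)\sum_sP(u,s)L(s)\Bigr)-\bigl(O_u-KL(u)\bigr)\Bigr].$$
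We have $\xi_u\ge I_u-O_u$. Using (6), we obtain $W_t\ge X_t+G(t,r)L(r)-L(t)$. Therefore,
$$L(t)\ge\tfrac12L(r)-W_t-|X_t|.\tag{8}$$
We bound the three terms on the right.

**The time at the base is large.** Stop has rate $1/\theta$ exactly while $L(r)$ grows. Hence $\Pr[L(r)<\theta/8]\le1/8$.

**The counters are small.** By Lemma 3, the variables $\xi_u/K$ are independent. Each is stochastically dominated by an exponential variable of mean one, because $\beta^j\le e^{-j/K}$. By (7),
$$\mathbb E\,e^{W_t/4}\le\prod_{u\in T}\frac1{1-G(t,u)/4}\le\prod_{u\in T}e^{G(t,u)/2}\le e^d.$$
Thus $\Pr[W_t\ge15d]\le e^{-11d/4}\le1/(8k)$.

**The fluctuations are small.** The two inner differences in $X_t$ are terminal values of compensated counting processes. Distinct events never occur simultaneously, so these martingales are orthogonal. Their second moments are $\mathbb EI_u$ and $\mathbb EO_u$. Lemma 3 and (7) give
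$$\mathbb EX_t^2\le\frac{2K\theta}{K^2}\sum_{u\in T}G(t,u)^2\le\frac{8d\theta}K=\frac{d^2}{4k}.$$
Thus $\Pr[|X_t|\ge d]\le1/(4k)$.

By a union bound, none of these bad events occurs, for any target, with probability at least $1-\frac18-\frac18-\frac14=\frac12$. In that case, (8) gives $L(t)>\theta/16-16d=0$ for every $t$. ∎

### C. Proof of Theorem 1

Run independent sweeps until all targets have been visited, and stop at the end of that sweep.

**Correctness.** By Lemma 4, the $j$-th sweep takes place with probability at most $2^{1-j}$. Whether it takes place depends only on earlier sweeps. By Lemma 3, the total usage is at most $4d\theta x=1024\,d^2x$.

**Complexity.** Algorithm 1 solves at most $d$ linear programs, whose coefficients come from $x$ and $\Delta$. All rates are therefore rational numbers of polynomial size. The initial counters and each event can be sampled in expected polynomial time. Each Release follows a distinct Serve, so Lemma 3 bounds the expected number of internal events per sweep by $O(kK\theta)=O(k^2d)$. Every other event is a step of the tour. ∎

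## VI. A Worst-Case Example

This section proves Theorem 2. In the example, the agent can steer away from any single target, which keeps the relaxation small. It cannot correct the random imbalance between two sibling subtrees, and this imbalance accumulates over the levels.

### A. The Instance

Take the complete 4-ary tree of height $\ell$, with $n$ nodes. Attach the base $r$ as the parent of its top node. The targets are the $4^\ell$ leaves. The base and the leaves each have one move, which leads to their only neighbor.

The children of each internal node form two pairs, and the node has one move for each pair. That move leads to the parent with probability $1/5$ and to each child of the pair with probability $2/5$.

**The relaxation has value at most $4n$.** Let $x(e)=5$ for moves at internal nodes, and let $x(e)=2$ otherwise. Each of the $n$ edges carries two units in each direction. Thus $x$ is a circulation of total value $4n$.

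For a leaf $t$, define $x_t$ as follows, with all other entries zero.

- Put one unit on the move at $t$.
- At each internal ancestor of $t$, put five units on the move whose pair does not lead toward $t$.
- Let $x_t=x$ on the subtrees of both children in each such pair.

Each internal ancestor receives $1+2+2=5$ units and passes one unit to its parent. Hence $x_t\le x$ is a flow from $t$ to $r$.

### B. Every Tour Is Long

For integers $a,b$, let $\Phi(a,b)$ be the expected number of fair coin flips needed to see at least $a$ heads and at least $b$ tails. Extend $\Phi$ to $\mathbb R^2$ by bilinear interpolation.

**Lemma 5.** *The function $\Phi$ is nondecreasing and convex in each variable separately. Moreover,*
$$\Phi(a,b)\le1+\tfrac12\Phi(a-1,b)+\tfrac12\Phi(a,b-1),\tag{9}$$
*and $\Phi(a,a)\ge2a+\sqrt a/2$ for $a\ge1$.*

*Proof.* For integers with $a\ge0$, the difference $\Phi(a+1,b)-\Phi(a,b)$ is twice the probability that at most $a$ heads precede the $b$-th tail. This probability is read as one if $b\le0$. For $a<0$, the difference is zero. The differences are thus nonnegative and nondecreasing in $a$, and the same holds for $b$. Conditioning on the first flip gives (9) at integer points. Bilinear interpolation preserves these properties.

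Let $a,b\ge0$ be integers, and let $B$ count the heads in $s=a+b$ flips. After these flips, $|B-a|$ outcomes of one kind are missing. Since $B$ is symmetric about $s/2$,
$$\Phi(a,b)=s+2\,\mathbb E|B-a|\ge s+\mathbb E|2B-s|\ge s+\sqrt{s/3}.$$
The last step is Hölder's inequality, as $2B-s$ has second moment $s$ and fourth moment at most $3s^2$.

For real $a\ge1$, the value $\Phi(a,a)$ is an average over integer points whose coordinate sums have mean $2a$ and are at least $2\lfloor a\rfloor\ge a$. Hence $\Phi(a,a)\ge2a+\sqrt{a/3}$. ∎

*Proof of Theorem 2.* A *stay* at a node $v$ begins when the agent enters $v$ from its parent and ends when it returns to that parent. For a set $Y$ of leaves in the subtree of $v$, let the *need* $a_v(Y)$ be the infimum, over strategies, of the expected number of stays required to visit $Y$. Needs are finite, as uniformly random play shows.

If $Y'$ is the part of $Y$ left after one stay under any strategy, then
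$$\mathbb E\,a_v(Y')\ge a_v(Y)-1.\tag{10}$$
Indeed, one may perform that stay and then continue near-optimally. Let $a_j$ be the need of a node of height $j$ with all its leaves unvisited. We have $a_0=1$.

**The need grows at every level.** Let $v$ have height $j+1$. Consider a strategy that visits its leaves in $Q$ stays, where $\mathbb EQ<\infty$. Let $b_1,\dots,b_4$ be the current needs of its children, numbered so that the pairs are $\{1,2\}$ and $\{3,4\}$. Put
$$\Psi=\Phi(b_1,b_2)+\Phi(b_3,b_4).$$

A move at $v$ descends with probability $4/5$, to a uniformly random child of the chosen pair. By (10), Jensen's inequality, and Lemma 5, the ensuing stay at the child lowers $\Psi$ by at most one in expectation. With probability $1/5$, the move instead ends the stay at $v$.

Consequently, $\Psi$ plus four times the number of completed stays at $v$ is a submartingale, indexed by the moves at $v$. Its increments are bounded, and the expected number of these moves is $5\,\mathbb EQ$. At the end, $\Psi=0$. Optional stopping gives $4\,\mathbb EQ\ge2\Phi(a_j,a_j)$. By induction, $a_j\ge1$ and
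$$a_{j+1}\ge a_j+\tfrac14\sqrt{a_j}\ge\bigl(\sqrt{a_j}+\tfrac19\bigr)^2.$$
Therefore $a_\ell\ge(1+\ell/9)^2$.

**From stays to time.** Under every strategy, a stay at an internal node contains four stays at children in expectation. An excursion from $r$ thus contains $\sum_{j=0}^\ell4^j=n$ stays in expectation. Each stay accounts for one step down and one step up, so the conditional expected length of every excursion is $2n$. A tour makes at least $a_\ell$ excursions in expectation. Hence
$$\mathit{Opt}(r,T)\ge2n\,a_\ell\ge\frac{\ell^2}{162}\cdot4n\ge\frac{\ell^2}{162}\,\mathit{HK}(r,T).\qquad∎$$

**Remark 3.** One could strengthen the relaxation by requiring a tour with usage at most $x$ for every set of at most $p\ge2$ targets. By Theorem 1, multiplying a feasible solution by $O(\log^2p)$ meets all these requirements. The strengthened relaxation therefore still has gap $\Omega(\log^2k/\log^2p)$.

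## VII. Conclusions and Future Work

We showed that the Held–Karp relaxation for tours in MDPs has gap $\Theta(\log^2k)$, and we gave a polynomial-time rounding algorithm that attains this bound. Applied to consumption MDPs, it produces safe allocations with a guarantee on expected time.

Theorem 2 concerns the relaxation and does not exclude better algorithms based on other lower bounds. The multi-agent guarantee depends on the number of spare agents, and its running time is pseudo-polynomial in the capacity. A natural next step is to let several agents share one set of counters instead of fixing their targets in advance.
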